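# Square Summability Is Not Necessary for the Scalar Robbins–Monro Process with Bounded Error Densities: Exact Conditions up to Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the coefficients of the scalar Robbins–Monro process may be, when their order is free, if the process is to converge with probability one. The regression function satisfies Wolff's sign and linear growth conditions. The errors have a law depending only on the current point, bounded variance, and uniformly bounded densities near the root.

Let $b_n\downarrow0$ and $\sum b_n=\infty$. A single rearrangement of $\{b_n\}$ gives convergence in all such problems if and only if $\sqrt n\,b_n\to0$. Each problem has a convergent rearrangement of its own if and only if $\sqrt n\,b_n$ is bounded. In decreasing order, one fixed problem already requires $\sum b_n^2<\infty$. The corresponding results are proved for moments of every order $p\ge2$.

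## 1. Introduction and Summary

For each real $x$ let $Y(x)$ be an observable random variable with distribution function $F(y|x)$, measurable in $x$. Write $M(x)$ for its mean and $Z(x)=Y(x)-M(x)$ for the error. To find the root $\theta$ of $M(x)=\alpha$, Robbins and Monro [1] fix a starting value $X_1$ and positive coefficients $a_n$, and put

$$X_{n+1}=X_n-a_n(Y_n-\alpha), \tag{1}$$

where $Y_n$ has distribution $F(y|X_n)$ given the past. The classical theorems on convergence with probability one (Blum [2], Dvoretzky [3]) assume

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty. \tag{2}$$

Wolff [4] asked how far (2) can be relaxed. Under linear bounds on $M$ and bounded variance, he proved convergence in the quadratic mean from

$$a_n\to0,\qquad \sum a_n=\infty. \tag{3}$$

He also asserted convergence with probability one. That assertion is false, because his inequality (13) fails for a stopped process, which has lost its restoring drift. Li [5] showed that with independent, identically distributed errors, the coefficients $n^{-1/p}$ require a finite $p$th moment.

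Recent work has returned to the question. Lauand and Meyn [6] admit $a_n=n^{-\rho}$ for all $0<\rho<1$ under strong assumptions on the noise. Nguyen, Nguyen, Nguyen and Maguluri [7] prove convergence for nonincreasing coefficients and errors with bounded $p$th moments under

$$\sum a_n=\infty,\qquad \sum a_n^p<\infty, \tag{4}$$

and show that this is sharp for powers of $n$. Jin et al. [8, Section 3.1] show, for stochastic gradient methods and $p\ge2$, that $\sum a_n^p<\infty$ is necessary and sufficient for a guarantee over their whole class of errors, without monotonicity. In these lower bounds the errors are fitted to the coefficients and may depend on the time $n$.

In the model of [1] and [4], the error law can respond to the coefficients only through $X_n$. We show that this changes the answer once the errors have bounded densities.

Fix $p\ge2$; the classical case is $p=2$. We call the family $F(y|x)$ *admissible* if $M(\theta)=\alpha$ and there are positive constants such that

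$$(x-\theta)(M(x)-\alpha)\ge c_1(x-\theta)^2,\qquad |M(x)-\alpha|\le c_2|x-\theta|+c_3, \tag{5}$$

$$E|Z(x)|^p\le c_4\quad\text{for all }x, \tag{6}$$

$$Y(x)\text{ has a density }f(y|x)\le c_5\quad\text{whenever }|x-\theta|<\delta. \tag{7}$$

For $p=2$, conditions (5) and (6) are Wolff's. Condition (7) strengthens his requirement that the variance be bounded below near $\theta$. No continuity in $x$ or $y$ is assumed.

For a nonincreasing sequence $\{b_n\}$ satisfying (3), we obtain the following conditions for convergence with probability one in every admissible family.

| Order of the coefficients | Necessary and sufficient condition |
|---|---|
| decreasing (Theorem 3) | $\sum b_n^p<\infty$ |
| one order for all families (Theorem 1) | $n^{1/p}b_n\to0$ |
| an order chosen for each family (Theorem 2) | $\sup n^{1/p}b_n<\infty$ |

The main result is Theorem 1. For example, let $p=2$. The numbers $(n\log(n+1))^{-1/2}$ are not square summable, yet in one deterministic order they give convergence in every admissible family. No order of the numbers $n^{-1/2}$ does so.

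The reason is that a law with bounded $p$th moment cannot have tails of the largest permitted size at many scales at once. With decreasing coefficients, $|X_n-\theta|$ is typically of order $\sqrt{a_n}$, so the state reveals which scale is harmful. A suitable rearrangement withholds this information.

## 2. Lemmas

From now on $\theta=\alpha=0$, $Z_n=Y_n-M(X_n)$ and $E_n=EX_n^2$. By (5) and (6), $EY(x)^2\le c_6(1+x^2)$ for some $c_6$. As in [4],

$$E_{n+1}\le(1-2c_1a_n+c_6a_n^2)E_n+c_6a_n^2 .$$

Under (3), the right-hand side is eventually at most $(1-c_1a_n)E_n+c_6a_n^2$. Induction then gives, for all large $m$ and all $n\ge m$,

$$E_{n+1}\le E_m\exp\Big(-c_1\sum_{k=m}^na_k\Big)+\frac{c_6}{c_1}\max_{m\le k\le n}a_k. \tag{8}$$

In particular $E_n\to0$.

We need three lemmas. Lemma A is a variant of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [9]. Lemma C is a pathwise criterion of the type of Kushner and Clark [10]. Lemma B is the essential step. We say that two probability measures are *$D$-close* if they differ by at most $D$ on every interval.

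**Lemma A.** *Let $\rho$ be the difference of two $D$-close probability measures with finite support. For $h\in L^2(\mathbb R)$ and $K>0$,*

$$\int_{-K}^{K}\int_{\mathbb R}\Big|\int h(u-ty)\,\rho(dt)\Big|^2du\,dy\le 9KD\int h^2 .$$

**Lemma B.** *Let the family be admissible, let $0<\varepsilon\le1$, and let $\nu$ be a probability measure with finite support in $[\frac12,1]$. There is a probability measure $Q$, depending only on the family, $\varepsilon$ and $\nu$, with the following property. Let $T$ be a set of $N\ge1$ times $n\ge3$ in a process (1) such that*

$$E_{n-2}\le R\varepsilon^2,\qquad a_{n-2},\,a_{n-1}\in[\varepsilon/2,\varepsilon]\qquad(n\in T).$$

*Suppose that the empirical distribution of the numbers $a_{n-1}/\varepsilon$, $n\in T$, is $2/N$-close to $\nu$. Then for every Borel function $0\le g\le1$,*

$$\frac1N\sum_{n\in T}Eg(X_n)\le C\Big(\int g\,dQ+N^{-1/4}+\varepsilon^2\Big),$$

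*where $C$ depends only on $R$ and the constants in (5)–(7).*

**Lemma C.** *Assume (3), (5) and (6). Let $T$ be a set of times such that $\sum_{n\notin T}a_n^2<\infty$ and the coefficients strictly between any two members of $T$ have sum at least one. If $a_nZ_n\to0$ along $T$ with probability one, then $X_n\to0$ with probability one.*

**Proof of Lemma A.** Put $\hat\rho(s)=\int e^{-ist}\rho(dt)$. By Plancherel's theorem in $u$, it suffices to show that $\int_{-K}^K|\hat\rho(\lambda y)|^2dy\le9KD$ for every $\lambda$. This integral is at most

$$\sqrt e\int|\hat\rho(\lambda y)|^2e^{-y^2/(2K^2)}dy=\sqrt{2\pi e}\,K\iint e^{-K^2\lambda^2(t-t')^2/2}\rho(dt)\rho(dt').$$

For fixed $t'$, the last integrand takes values in $[0,1]$ and its upper level sets are intervals. The inner integral is therefore at most $D$ in absolute value. Finally, $\rho$ has total variation at most 2, and $2\sqrt{2\pi e}<9$. ∎

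**Proof of Lemma B.** Put $h(v)=g(\varepsilon v)$. Fix $n\in T$ and write $t=a_{n-1}/\varepsilon$ and $U=X_{n-1}/\varepsilon$, so that $g(X_n)=h(U-tY_{n-1})$.

Since $|U|\le|X_{n-2}|/\varepsilon+|Y_{n-2}|$, we have $EU^2\le C$. Hence the event

$$A=\{|X_{n-2}|<\delta,\ |X_{n-1}|<\delta\}$$

fails with probability at most $C\varepsilon^2$. By (7), the law of $(U,Y_{n-1})$ restricted to $A$ has a density $q_n(u)f(y|\varepsilon u)$, where $q_n$ vanishes for $|\varepsilon u|\ge\delta$ and

$$q_n\le2c_5,\qquad\int(1+|u|)^2q_n(u)\,du\le C.$$

We split the integral of $h(u-ty)$ against this density into two regions.

*The region $|y|\le1+|u|$.* Substitute $v=u-ty$ for $y$. Then $1+|v|\le2(1+|u|)$. Using $f\le c_5$ and then Chebyshev's inequality, we bound the contribution by

$$2c_5\int h(v)\int_{2(1+|u|)\ge1+|v|}q_n(u)\,du\,dv\le C\int\frac{h(v)}{(1+|v|)^2}\,dv .$$

*The region $|y|>1+|u|$.* Here the density is at most $2c_5\kappa$, where

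$$\kappa(u,y)=f(y|\varepsilon u)\,\mathbf 1\{|\varepsilon u|<\delta,\ |y|>1+|u|\}$$

does not depend on $n$. With $c_7=c_6(1+\delta^2)$, Chebyshev's inequality in $y$ gives

$$\iint\kappa\le2c_7,\qquad\iint\kappa^2\le2c_5c_7,\qquad\iint_{|y|>K}\kappa\le\int\frac{c_7\,du}{\max(K,|u|)^2}=\frac{4c_7}{K}.$$

Let $\nu_T$ be the empirical distribution in the statement. The average contribution over $n\in T$ is at most $2c_5H(\nu_T)$, where

$$H(\nu)=\iiint\kappa(u,y)\,h(u-ty)\,du\,dy\,\nu(dt).$$

If $|y|\le K$ and $\kappa(u,y)\ne0$, then $|u-ty|\le2K$. On this part we may thus replace $h$ by its restriction to $[-2K,2K]$, whose square has integral at most $4K$. Schwarz's inequality and Lemma A yield

$$|H(\nu_T)-H(\nu)|\le\frac{4c_7}{K}+(2c_5c_7)^{1/2}\Big(\frac{72K^2}{N}\Big)^{1/2}.$$

For $K=N^{1/4}$ this is at most $CN^{-1/4}$.

The functional $g\mapsto\int h(v)(1+|v|)^{-2}dv+H(\nu)$ is integration against a measure of mass between $2$ and $2+2c_7$. This measure depends only on the family, $\varepsilon$ and $\nu$. Normalizing it gives $Q$. ∎

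**Proof of Lemma C.** The series $\sum_{n\notin T}a_nZ_n$ converges with probability one, since its partial sums form a martingale bounded in $L^2$. An interval $[m,n]$ contains at most $1+\sum_{k=m}^na_k$ members of $T$. Hence on almost every path, for each $\eta>0$, all large $m$ and all $n\ge m$,

$$\Big|\sum_{k=m}^na_kZ_k\Big|\le\eta+c_1\eta\sum_{k=m}^na_k,\qquad|a_mZ_m|\le\eta,\qquad c_2a_m\le1,\qquad c_3a_m\le\eta .$$

If $X_k>2\eta$ for $m\le k\le n$, then (5) gives

$$X_{n+1}\le X_m+\eta-c_1\eta\sum_{k=m}^na_k .$$

So every late excursion above $2\eta$ ends, and it rises at most $\eta$ above its first value.

If $m$ is large and $X_m\le2\eta$, then (5) gives $X_m-a_mM(X_m)\le\max(2\eta,c_3a_m)$, whence $X_{m+1}\le3\eta$. Thus $\limsup X_n\le4\eta$. In the same way $\liminf X_n\ge-4\eta$. ∎

## 3. Stochastic Approximation with Rearranged Coefficients

In Theorems 1 and 2, $\{b_n\}$ is a nonincreasing sequence of positive numbers satisfying (3). A rearrangement is deterministic and uses every term exactly once. All conclusions hold for every starting value.

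**Theorem 1.**

*(a) If $n^{1/p}b_n\to0$, there is a rearrangement $\{a_n\}$ of $\{b_n\}$ such that $X_n\to\theta$ with probability one in every admissible family.*

*(b) Otherwise, for every rearrangement there is an admissible family with $M(x)=x$ in which $\{X_n\}$ is unbounded with probability one.*

**Theorem 2.**

*(a) If $n^{1/p}b_n$ is bounded, then for every admissible family there is a rearrangement for which $X_n\to\theta$ with probability one.*

*(b) Otherwise, there is one admissible family with $M(x)=x$ in which, for every rearrangement, $\{X_n\}$ is unbounded with probability one.*

**Theorem 3.** *There is one admissible family with $M(x)=x$ such that, for nonincreasing positive $\{a_n\}$, the process converges to the root with probability one if and only if (4) holds. If such a sequence satisfies (3) but not (4), then $\{X_n\}$ is unbounded with probability one.*

For $p=2$, Theorem 3 gives a single regression problem in which the original condition (2) is necessary and sufficient among monotone sequences. Its sufficiency part is known [2, 7]. Theorem 2(b) is essentially the counting argument of Jamison, Orey and Pruitt [11] for weighted averages.

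Say that a coefficient is of *class $i$* if it lies in $(2^{-i-1},2^{-i}]$. Let $N_i$ be the number of terms of class $i$, and put $w_i=2^{-pi}N_i$. If $b_n$ is of class $i$, then

$$nb_n^p\le\sum_{l\le i}2^{-p(i-l)}w_l ,$$

while the last term of that class has $nb_n^p\ge2^{-p}w_i$. Hence $n^{1/p}b_n$ tends to zero, or is bounded, exactly when the same is true of $w_i$. Also $\limsup N_i=\infty$, since $\sum b_n=\infty$.

**Proof of Theorem 1(a).** The first two steps assume only that $w_i$ is bounded, so that they also serve for Theorem 2.

*Step 1: the rearrangement.* Divide the class indices, starting with that of $b_1$, into consecutive finite intervals $J_1,J_2,\dots$, to be specified later. We build $\{a_n\}$ in finite stages. The *main terms* of stage $j$ are the terms not yet used whose class lies in $J_j$.

Put $L=\sum_{i\in J_j}N_i$. Choose a class $l=l_j>\max(0,\max J_j)$, no term of which has been used, such that

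$$N_l>2L^2,\qquad L\varepsilon_j\le2^{-j},\qquad\text{where }\varepsilon_j=2^{-l}. \tag{9}$$

Along any sequence of classes with $N_l\to\infty$, every sufficiently large $l$ will do. Let $\nu_l$ be the empirical distribution of the terms of class $l$ multiplied by $2^l$. Rank these terms from $1$ to $N_l$ by size.

Suppose class $i\in J_j$ has $N>0$ main terms. Cut the ranks into the $N$ groups

$$\big((r-1)N_l/N,\ rN_l/N\big],\qquad r=1,\dots,N.$$

To the $r$th main term of class $i$ assign two terms of the $r$th group, called its first and second *companions*. Do this for each $i\in J_j$. Every group has at least $2L$ members, so all companions can be chosen distinct.

Among the first $k$ ranks, the number of second companions of the main terms of class $i$ differs from $kN/N_l$ by at most one. After multiplication by $2^l$, their empirical distribution is therefore $2/N$-close to $\nu_l$. The measure $\nu_l$ is the same for all $i\in J_j$.

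For each main term in turn, append to the sequence:

1. a finite block of unused terms, each at most $\varepsilon_j^2$, with sum between $1/\varepsilon_j$ and $2/\varepsilon_j$;
2. its first and second companions;
3. the main term itself.

The blocks exist by (3). Their terms have class at least $2l$, so none is a main term or companion of this stage. Every term with class in $J_j$ has been used by the end of stage $j$. We therefore obtain a rearrangement, and it satisfies (3).

*Step 2: a criterion for convergence.* Fix an admissible family and a starting value. Let $T$ be the set of times of the main terms, and $T_i$ the subset for class $i$. By (9), the other terms of stage $j$ have sum of squares at most

$$L(2\varepsilon_j+2\varepsilon_j^2)\le4\cdot2^{-j}.$$

By Lemma C and the Borel–Cantelli lemma, it remains to show that $\sum_{n\in T}P(|a_nZ_n|>\eta)<\infty$ for every $\eta>0$.

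Apply (8) to the blocks. For all large $j$, every main time $n$ of stage $j$ satisfies

$$E_{n-2}\le e^{-c_1/\varepsilon_j}\sup_mE_m+\frac{c_6}{c_1}\varepsilon_j^2\le R\varepsilon_j^2,$$

with $R$ independent of $j$. Thus Lemma B applies to each nonempty $T_i$ with $i\in J_j$.

Let $Q_l$ be the measure given by that lemma for $2^{-l}$ and $\nu_l$. Let $\mu_l$ be the law of $|Z(x)|$ when $x$ is drawn from $Q_l$. By (6),

$$\int z^p\,\mu_l(dz)\le c_4. \tag{10}$$

The function $x\mapsto P(|Z(x)|>\eta2^i)$ is at most $c_4\eta^{-p}2^{-pi}$. Dividing by this bound and applying Lemma B, with $|T_i|\le N_i$, gives

$$\sum_{n\in T_i}P(|a_nZ_n|>\eta)\le CN_i\,\mu_{l_j}(z>\eta2^i)+C2^{-pi}\big(N_i^{3/4}+N_i\varepsilon_j^2\big),$$

where $C$ is independent of $i$ and $j$. The last term is summable over all classes, by $N_i=O(2^{pi})$ and (9). Hence $X_n\to0$ with probability one provided that

$$\sum_j\sum_{i\in J_j}w_i\,2^{pi}\mu_{l_j}(z>\eta2^i)<\infty\qquad\text{for every }\eta>0. \tag{11}$$

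*Step 3: choice of the intervals.* Summing a geometric series shows that every probability measure $\mu$ on $[0,\infty)$ satisfies

$$\sum_i2^{pi}\mu(z\ge\eta2^i)\le2\eta^{-p}\int z^p\,\mu(dz). \tag{12}$$

Since $w_i\to0$, we can choose the intervals so that $w_i\le2^{-j}$ for $i\in J_j$ and $j\ge2$. For these $j$, (10) and (12) bound the inner sum in (11) by $2^{1-j}c_4\eta^{-p}$. Thus (11) holds. Neither the intervals nor the choices in Step 1 depend on the family or the starting value. ∎

**Proof of Theorem 1(b).** Given a Borel function $s(x)\ge1$, consider the contaminated normal family

$$Y(x)=x+G+s(x)BG'. \tag{13}$$

Here $G,G',B$ are independent, $G$ and $G'$ are standard normal, and $B$ equals $1$ with probability $s(x)^{-p}$ and $0$ otherwise.

Whatever $s$ may be, this family is admissible. Its densities are at most $\frac12$, its variances lie in $[1,2]$, and $E|Z(x)|^p\le2^pE|G|^p$. Moreover,

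$$P\big(|Z(x)|>\lambda s(x)\big)\ge s(x)^{-p}P(|G|>\lambda)\qquad(\lambda>0), \tag{14}$$

$$E_n\le(1+X_1^2)e_n,\qquad P(|X_n|<r)\le r/a_{n-1}\qquad(n\ge2), \tag{15}$$

where $e_1=1$ and $e_{n+1}=(1-a_n)^2e_n+2a_n^2$. The numbers $e_n$ do not depend on $s$, and they tend to zero under (3), as in (8). Since $a_nZ_n=(1-a_n)X_n-X_{n+1}$, it suffices to make $a_nZ_n$ unbounded.

Let a rearrangement be given, and let $S_i$ be the set of times at which $a_n$ is of class $i$. By hypothesis there is $w>0$ with $w_i\ge w$ for infinitely many $i$.

Start with $r_1=1$ and $i_0=0$. Given $r_k$, choose $i_k>i_{k-1}$ so that

$$w_{i_k}\ge w,\qquad1\notin S_{i_k},\qquad e_n\le2^{-k}r_k^2\quad(n\in S_{i_k}).$$

Then choose $0<r_{k+1}<r_k$ with $r_{k+1}\le2^{-k}a_{n-1}$ for all $n\in S_{i_k}$. Define

$$s(x)=k^{1/p}2^{i_k}\quad\text{on }D_k=\{r_{k+1}\le|x|<r_k\},$$

and $s(x)=1$ elsewhere.

By (15), $P(X_n\notin D_k)\le(2+X_1^2)2^{-k}$ for $n\in S_{i_k}$. Markov's inequality and the Borel–Cantelli lemma show that, with probability one, for all large $k$ at least half of the times $n\in S_{i_k}$ have $X_n\in D_k$. For such $k$, (14) gives

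$$\sum_{n\in S_{i_k}}P\big(|a_nZ_n|>\tfrac12k^{1/p}\,\big|\,X_1,\dots,X_n\big)\ge\frac{w}{2k}\,P(|G|>1).$$

The sum over $k$ diverges. By Lévy's conditional form of the Borel–Cantelli lemma, $a_nZ_n$ is unbounded with probability one. ∎

**Proof of Theorem 2.** (a) Fix the family. The measures $\mu_l$ of Step 2 depend only on the family and on $\{b_n\}$, and they are tight by (10). Choose a sequence of classes along which $N_l\to\infty$ and $\mu_l$ converges weakly to some $\mu$. Then $\int z^p\mu(dz)\le c_4$.

Let each $J_j$ consist of a single class $i$. Since half-lines $[z_0,\infty)$ are closed, weak convergence allows us to take $l_j$ in Step 1 so far along the chosen sequence that

$$N_i\,\mu_{l_j}(z\ge2^{i-r})\le N_i\,\mu(z\ge2^{i-r})+2^{-j},\qquad r=1,\dots,j.$$

As $w_i$ is bounded, (12) applied to $\mu$ gives (11) for every $\eta=2^{-r}$, and hence for every $\eta>0$.

(b) Choose $1\le i_1<i_2<\cdots$ with $w_{i_k}\ge k^{p+2}$. Then $\sum1/N_{i_k}<1$. Let $W$ be symmetric with

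$$P(|W|=k2^{i_k})=1/N_{i_k},$$

and with its remaining mass at zero. We have $E|W|^p\le\sum k^{-2}$. So $Y(x)=x+G+W$, with $G$ standard normal and independent of $W$, is admissible.

The errors $Z_n$ are now independent. In any rearrangement, each of the $N_{i_k}$ times of class $i_k$ satisfies $P(|a_nZ_n|>k/2)\ge1/(2N_{i_k})$. By the second Borel–Cantelli lemma, $a_nZ_n$ is unbounded with probability one, and so is $X_n$. ∎

**Proof of Theorem 3.** Take the family (13) with

$$s(x)=\max(1,x^{-2})\quad(x\ne0),\qquad s(0)=1 .$$

For $p=2$, sufficiency is Lemma C with $T$ empty. For general $p$ it follows from [7, Theorem 2.1]. For $M(x)=x$, that theorem gives convergence with probability one whenever the errors are martingale differences with bounded conditional $p$th moments and the coefficients are nonincreasing and satisfy (4).

If $\inf a_n>0$, the second inequality in (15) excludes convergence. If $\sum a_n<\infty$, choose $m$ with $a_m<1$. Then $X_n/\prod_{k=m}^{n-1}(1-a_k)$ is a martingale bounded in $L^2$ with strictly increasing second moments. Its limit is not almost surely zero, and the product has a positive limit. So convergence to the root with probability one again fails.

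There remains the case in which (3) holds and $\sum a_n^p=\infty$. We show that $|X_n|$ is usually of order $\sqrt{a_n}$. Fix $0<\eta<1$ and $m$ with $a_m\le\eta^2$. The finite sums below run over $m\le n\le N$, and $A_N=\sum a_n^p\to\infty$.

Multiply $E_{n+1}\le(1-a_n)E_n+2a_n^2$ by $a_n^{p-2}$, use $a_{n+1}\le a_n$, and sum. This gives

$$\sum a_n^{p-1}E_n\le2A_N+O(1). \tag{16}$$

By Chebyshev's inequality,

$$\sum a_n^p\,P\big(|X_n|>\sqrt{a_n}/\eta\big)\le2\eta^2A_N+O(1). \tag{17}$$

For small values of $|X_n|$ we use a smoothed absolute value, as in Tanaka's formula:

$$V_n(x)=a_n^{p-3/2}(x^2+\eta^2a_n)^{1/2}.$$

This function is convex and has Lipschitz constant $a_n^{p-3/2}$. On $|x|\le2\eta\sqrt{a_n}$ it satisfies $V_n''\ge5^{-3/2}a_n^{p-2}/\eta$. By Jensen's inequality,

$$E\big(V_n(X_{n+1})\,\big|\,X_n=x\big)\ge EV_n(x-a_nG)-a_n^{p-1/2}|x| .$$

The difference $EV_n(x-a_nG)-V_n(x)$ is nonnegative. If $|x|\le\eta\sqrt{a_n}$, it is at least $ca_n^p/\eta$ for an absolute constant $c>0$. This follows from Taylor's formula on $\{|G|\le1\}$, because $a_n\le\eta\sqrt{a_n}$. Therefore

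$$\frac c\eta\sum a_n^pP\big(|X_n|\le\eta\sqrt{a_n}\big)\le\sum E\big[V_n(X_{n+1})-V_n(X_n)\big]+\sum a_n^{p-1/2}E|X_n| .$$

The first sum on the right is $O(1)$ by telescoping, since $E|X_n|$ is bounded and

$$0\le V_n(x)-V_{n+1}(x)\le\big(a_n^{p-3/2}-a_{n+1}^{p-3/2}\big)|x|+\eta\big(a_n^{p-1}-a_{n+1}^{p-1}\big).$$

The second sum is at most $2A_N+O(1)$, by Schwarz's inequality and (16).

Put $H_n=\{\eta\sqrt{a_n}<|X_n|\le\sqrt{a_n}/\eta\}$. Together with (17), these estimates give

$$\limsup_{N\to\infty}\frac1{A_N}\sum a_n^pP(H_n^c)\le2\eta^2+2\eta/c .$$

On the event that $\sum_{n\ge m}a_n^p\mathbf 1_{H_n}$ converges, $A_N^{-1}\sum a_n^p\mathbf 1_{H_n^c}$ tends to one. By Fatou's lemma, this event has probability at most $2\eta^2+2\eta/c$.

On $H_n$ we have $\eta^2\le a_ns(X_n)\le\eta^{-2}$. Hence (14) gives, for every $\lambda>0$,

$$P\big(|a_nZ_n|>\lambda\eta^2\,\big|\,X_1,\dots,X_n\big)\ge\eta^{2p}P(|G|>\lambda)\,a_n^p\mathbf 1_{H_n}.$$

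By Lévy's lemma, $a_nZ_n$ is unbounded with probability at least $1-2\eta^2-2\eta/c$. Letting $\eta\to0$ completes the proof. ∎

## 4. Concluding Remarks

Theorem 1(a) uses two features of the model, and neither can be dropped. Let $\{a_n\}$ be any sequence satisfying (3), in any order, with $\sum a_n^p=\infty$.

First, suppose the error law may depend on time. Use (13) with $s=\max(1,1/a_n)$ at time $n$. The densities and moments remain bounded, but (14) shows that $|a_nZ_n|>1$ infinitely often with probability one.

Second, (7) cannot be replaced by Wolff's lower bound on the variance, because discrete errors can record the time in the state. A related device is used for a finite horizon by Beretta, Cesari, Colomboni and Paudice [12].

Fix $X_1$, and let $\mathbb K$ be the countable field generated by $X_1,a_1,a_2,\dots$. Put $\mathcal V_0=\emptyset$. Recursively, let $\mathcal V_n$ be the span over $\mathbb K$ of $1,\tau_1,\dots,\tau_{n-1}$, and choose $\tau_n\in[1,2]\setminus\mathcal V_n$. Let $\zeta_n$ be symmetric, with $|\zeta_n|=\lceil1/a_n\rceil$ with probability $\lceil1/a_n\rceil^{-p}$ and $|\zeta_n|=1$ otherwise. Set

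$$Y(x)=x+\tau_n\zeta_n\qquad(x\in\mathcal V_n\setminus\mathcal V_{n-1}),$$

and use symmetric errors $\pm1$ elsewhere. Conditions (5) and (6) hold, and all variances are at least one. By induction $X_n\in\mathcal V_n\setminus\mathcal V_{n-1}$, so the errors are independent. Hence $|a_nZ_n|\ge1$ infinitely often with probability one, and $X_n$ does not converge.

The rearrangements of Section 3 insert very long runs of small coefficients. They locate the limit of convergence theorems of this kind and are not proposed for computation.

We have determined when a successful order exists, but not which orders are successful. We also leave open the cases $1<p<2$ and of several variables. In the latter case the proof of Lemma B needs a change, since $(1+|v|)^{-2}$ is no longer integrable.

## References

[1] Robbins, H., and Monro, S. A stochastic approximation method. *The Annals of Mathematical Statistics*, 1951, 22, 400–407.

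[2] Blum, J. Approximation methods which converge with probability one. *The Annals of Mathematical Statistics*, 1954, 25, 382–386.

[3] Dvoretzky, A. On stochastic approximation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* I, 39–55. University of California Press, 1956.

[4] Wolff, H. *On stochastic approximation.* Research Bulletin RB-70-55. Educational Testing Service, Princeton, 1970.

[5] Li, G. Almost sure convergence of stochastic approximation procedures. *Statistica Sinica*, 1994, 4, 361–372.

[6] Lauand, C. K., and Meyn, S. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

[7] Nguyen, H. H., Nguyen, Q., Nguyen, A. D., and Maguluri, S. T. Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

[8] Jin, R., Cheng, D., Qiao, H., Shi, X., Liu, S., and Zhang, B. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601, revised version.

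[9] Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 1988, 76, 110–125.

[10] Kushner, H. J., and Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, 1978.

[11] Jamison, B., Orey, S., and Pruitt, W. Convergence of weighted averages of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1965, 4, 40–44.

[12] Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879, 2026.
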